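# Biaffine Inequalities Without Qualification Conditions, and the Failure of Barker's Dichotomy for Noncompact Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $A$ and $B$ be nonempty closed convex sets without lines in locally convex spaces, each described by a system of linear inequalities. The pair $(A,B)$ is called nuclear if every continuous biaffine function $\Phi$ of finite rank satisfying

$$\Phi\ge 0\quad\text{on } A\times B \tag{$\star$}$$

is the pointwise limit of a net of nonnegative combinations of products of the constraints. A set is nuclear if it forms a nuclear pair with every such set. Barker's dichotomy asserts that a nuclear pair always has a nuclear member. It is known in finite dimensions and, with uniform limits, for compact convex sets. We show that it fails in every infinite-dimensional Banach space. In fact, every finite graph is the graph of the nuclear pairs in some family of non-nuclear subsets of the space. We also prove that the dichotomy is true for weakly complete sets. Consequently, it holds in a Fréchet space if and only if the space is finite-dimensional or isomorphic to $\mathbb R^{\mathbb N}$. For bounded subsets of a Banach space $X$, it holds when $X$ is reflexive and fails when $\dim X^{**}/X\ge2$. Finally, we apply these results to the affine selection of multipliers in the Farkas lemma for DC inequalities.

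**Keywords** Farkas-type lemmas · Infinite linear systems · Tensor products of cones · Barker's conjecture · Reflexivity · DC programming

**Mathematics Subject Classifications (2020)** Primary 90C48 · 46A55; Secondary 46A40 · 46B10 · 90C26

## 1 Introduction

This paper concerns dual certificates for inequalities of the form $(\star)$ when no constraint qualification (CQ) or compactness is available.

Dinh, Goberna, López and Volle [6, Theorems 1 and 4] characterized the inequality $F(0,\cdot)\ge h$ between convex functions without any CQ. Their condition requires a separate net of multipliers for each point of $\operatorname{dom}h^*$. For linear systems, these are the nets of [6, Proposition 8]. One would prefer a single net, whose terms depend affinely on the point of $\operatorname{dom}h^*$. For a linear system and a sublinear $h$, asking for such a net for all finite-rank data amounts to asking whether the feasible set and $\operatorname{dom}h^*$ form a nuclear pair.

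The expected answer is that this happens only when one of the two sets is nuclear by itself. Namioka and Phelps [9] proved that Choquet simplices are nuclear, and that a compact convex set can be tested by pairing it with a square. Barker [4] conjectured the dichotomy for finite-dimensional cones, and Aubrun, Lami, Palazuelos and Plávala [1] proved it. It was then established for state spaces of C\*-algebras by Musat and Rørdam [8], and recently for all compact convex sets in [11]. The corresponding density problem for general locally convex cones is discussed in [7].

The Farkas lemma of [6] needs no qualification. We show that the dichotomy does need one. All sets below are nonempty, closed, convex and without lines.

- The dichotomy fails in every Fréchet space other than $\mathbb R^n$ and $\mathbb R^{\mathbb N}$, in particular in Hilbert space. In these spaces the square test also fails, and the relation "$(A,B)$ is nuclear" can be prescribed arbitrarily on a finite family of non-nuclear sets (Theorems 2 and 3).
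- It fails for bounded sets in every Banach space $X$ with $\dim X^{**}/X\ge2$ (Theorem 2).
- It is true for weakly complete sets, bounded or not (Theorem 4).

Together, these results identify the Fréchet spaces in which the dichotomy holds and give a characterization of reflexivity (Theorem 5). We do not settle the case of bounded sets when $\dim X^{**}/X=1$.

Section 2 fixes the notation, and Section 3 expresses nuclearity by nets of multipliers. Section 4 contains the main construction, and Section 5 draws the counterexamples from it. Section 6 treats weakly complete sets. Section 7 gives the classification and the application to DC inequalities. Related work is discussed next to the results concerned.

## 2 Preliminary Notions

Throughout, $X$ and $Y$ are real locally convex Hausdorff spaces, and their duals carry the $w^*$-topology. The bidual of a Banach space has its usual meaning. Tensor products are algebraic.

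We consider closed convex cones $C\subset X$ that are pointed, that is, $C\cap(-C)=\{0\}$. Such a cone is *proper* if $X$ is finite-dimensional and $C$ has interior points. It is a *lattice cone* if it makes $C-C$ a vector lattice. We order $X$ by $C$, and preorder $X^*$ by the positive dual cone $C^+$. Since $C$ is pointed, $C^+-C^+$ is dense in $X^*$. The notation $\pm b\le x$ means that $b\le x$ and $-b\le x$. Expanding $(f-\beta)(x+b)+(f+\beta)(x-b)$ gives

$$\pm b\le x,\quad \pm\beta\le f\quad\Longrightarrow\quad \beta(b)\le f(x). \tag{2.1}$$

For two such cones $C\subset X$ and $D\subset Y$, put

$$\begin{aligned}
C\otimes_{\min}D&:=\operatorname{cone}\{x\otimes y: x\in C,\ y\in D\},\\
C\otimes_{\max}D&:=\{\omega\in X\otimes Y:(f\otimes g)(\omega)\ge0\ \ \forall f\in C^+,\ g\in D^+\},\\
\operatorname{Pos}(C,D)&:=\{W\in X^*\otimes Y^*: W\ge0\text{ on }C\times D\}.
\end{aligned}$$

A tensor $\omega$ belongs to $C\otimes_{\max}D$ exactly when $(\mathrm{id}\otimes g)\omega\in C$ for all $g\in D^+$, and likewise with the factors exchanged. By density, these vectors span the finite-dimensional range of $g\mapsto(\mathrm{id}\otimes g)\omega$. Hence

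$$C\otimes_{\max}D\subset(C-C)\otimes(D-D). \tag{2.2}$$

The pair $(C,D)$ is *nuclear* if

$$W(\omega)\ge0\quad\text{for all }W\in\operatorname{Pos}(C,D)\text{ and }\omega\in C\otimes_{\max}D. \tag{2.3}$$

Equivalently, $C\otimes_{\min}D$ is dense in $C\otimes_{\max}D$ for the topology $\sigma(X\otimes Y,X^*\otimes Y^*)$. By (2.2) and the Hahn–Banach theorem, this property does not depend on the ambient spaces.

Let $\mathcal C(X)$ be the family of nonempty closed convex subsets of $X$ that contain no line. For $A\in\mathcal C(X)$, let $\hat A\subset X\times\mathbb R$ be the closed cone generated by $A\times\{1\}$. It is pointed and has the same linear span as $A\times\{1\}$. Its dual cone consists of the continuous affine functions that are nonnegative on $A$.

We call $(A,B)$ nuclear if $(\hat A,\hat B)$ is nuclear. We call $A$ *nuclear* if $(A,B)$ is nuclear for every $Y$ and every $B\in\mathcal C(Y)$. A compact $A$ is a Choquet simplex when $\hat A$ is a lattice cone.

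## 3 Dual Approach of Biaffine Inequalities

Let $A\in\mathcal C(X)$ and $B\in\mathcal C(Y)$ be the solution sets of systems

$$\{a_t(x)\ge0,\ t\in T\}\quad\text{and}\quad\{b_s(y)\ge0,\ s\in S\}$$

of continuous affine inequalities. We assume that both systems include the inequality $1\ge0$. A *biaffine function of finite rank* is a finite sum of products of a continuous affine function on $X$ with one on $Y$.

**Proposition 1** (Farkas lemma with affine multipliers) *The following statements are equivalent:*

(a) *$(A,B)$ is nuclear;*

(b) *for every biaffine $\Phi$ of finite rank satisfying $(\star)$, there is a net $(\lambda^i)_{i\in I}$ of finitely supported nonnegative arrays such that*
$$\sum_{t,s}\lambda^i_{ts}\,a_t(x)\,b_s(y)\to\Phi(x,y)\quad\text{for all }(x,y)\in X\times Y;$$

(c) *for every such $\Phi$, there is a net of finitely supported families $(\lambda^i_t)_{t\in T}$ of continuous affine functions, nonnegative on $B$, such that*
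$$\sum_t\lambda^i_t(y)\,a_t(x)\to\Phi(x,y)\quad\text{for all }(x,y)\in X\times B.$$

*Proof* The functions $\Phi$ in question are the elements of $\operatorname{Pos}(\hat A,\hat B)$.

[(a) ⇒ (b)] By [6, Proposition 8], the cones $\hat A^+$ and $\hat B^+$ are the closed convex cones generated by the $a_t$ and the $b_s$. So a tensor that is nonnegative on all the $a_t\otimes b_s$ belongs to $\hat A\otimes_{\max}\hat B$. Now (b) follows from (2.3) and the bipolar theorem.

[(b) ⇒ (c)] Take $\lambda^i_t=\sum_s\lambda^i_{ts}b_s$.

[(c) ⇒ (a)] By (2.2), any $\omega\in\hat A\otimes_{\max}\hat B$ is a finite linear combination of evaluations at points of $A\times B$. Therefore $\Phi(\omega)=\lim_i\sum_t(a_t\otimes\lambda^i_t)(\omega)\ge0$. □

## 4 Encoding Two Polyhedral Cones in One Closed Convex Set

Given polyhedral cones $P\subset Q$, we construct a closed cone that behaves in (2.3) like $P$ with respect to $\omega$, and like $Q$ with respect to $W$. We work under one of two assumptions:

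- $(\mathrm U)$ $X$ is an infinite-dimensional Fréchet space not isomorphic to $\mathbb R^{\mathbb N}$.
- $(\mathrm B_m)$ $X$ is a Banach space and $\dim X^{**}/X\ge m$.

The first lemma is a variant of Mazur's construction of basic sequences.

**Lemma 1** *Let $d,m,k\ge1$, and assume $(\mathrm U)$ or $(\mathrm B_m)$. There are a closed subspace $G\subset X$ with a Schauder decomposition $(H_n)_{n\ge0}$, and functionals $\theta_1,\dots,\theta_m\in X^*$, such that:*

(i) *$\dim H_0=d$, and for $n\ge1$ the space $H_n$ has a basis $y_{n1},\dots,y_{nm},z_{n1},\dots,z_{nk}$;*

(ii) *$\theta_i(y_{nl})=\delta_{il}$, and $\theta_i$ vanishes on $H_0$ and on all the $z_{nj}$;*

(iii) *$z_{nj}\to0$ as $n\to\infty$.*

*Under $(\mathrm B_m)$, the vectors $y_{ni}$ can be taken bounded.*

*Proof* Let $|\cdot|_0\le|\cdot|_1\le\cdots$ be seminorms defining the topology, all equal to the norm under $(\mathrm B_m)$. We may suppose that the kernel of $|\cdot|_0$ has infinite codimension. Indeed, a Fréchet space with no such continuous seminorm carries its weak topology, and so is a finite or countable product of lines.

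Write $G_n=H_0+\dots+H_n$. We shall choose inductively spaces $H_n$ on which $|\cdot|_0$ is a norm, and increasing finite sets $S_n\subset X^*$. We require that $H_{n+1}\subset S_n^\perp$ and that, for a fixed $\kappa$,

$$|g|_r\le\kappa\,|g+h|_r\qquad(g\in G_n,\ h\in S_n^\perp,\ r\le n). \tag{4.1}$$

Then the sum of the $H_n$ is direct and $|\cdot|_0$ is a norm on each $G_n$. By (4.1), the natural projections $\Pi_n$ of $\bigcup_l G_l$ onto $G_n$ are equicontinuous. They extend to the closure $G$, where $\Pi_nx\to x$.

Assume $(\mathrm U)$. Since $G_n$ is finite-dimensional, the Hahn–Banach theorem gives $S_n$ with $\kappa=2$. The space $S_n^\perp$ has finite codimension, so it contains a suitable $H_{n+1}$. Choose any bases. Each coordinate functional is dominated by a multiple of $|\cdot|_0$. Rescale so that $|z_{nj}|_n\le1/n$ and so that the coordinate functional $y^*_{ni}$ of $y_{ni}$ is dominated by $2^{-n}|\cdot|_0$. Let $\theta_i$ be a continuous extension of $\sum_ny^*_{ni}$.

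Assume $(\mathrm B_m)$. Let $\xi_1,\dots,\xi_m\in X^{**}$ be independent modulo $X$, with span $F$. Choose $\theta_i\in X^*$ with $\xi_l(\theta_i)=\delta_{il}$, and choose $H_0\subset\bigcap_i\ker\theta_i$. For some $c>0$ and all $x\in X$,

$$\sup\{f(x):\|f\|\le1,\ \xi_1(f)=\dots=\xi_m(f)=0\}=\operatorname{dist}(x,F)\ge c\|x\|.$$

Hence $S_n$ can be chosen in $\bigcap_l\ker\xi_l$, with $\kappa=2/c$. By Helly's lemma there is $y_{n+1,l}\in X$, of norm at most $\|\xi_l\|+1$, that agrees with $\xi_l$ on $S_n\cup\{\theta_1,\dots,\theta_m\}$. For the $z_{n+1,j}$, take independent vectors of norm at most $1/(n+1)$ annihilated by this finite set. □

Let $P\subset Q$ be proper polyhedral cones in $\mathbb R^d$, with

$$P=\{x\in Q: g_1(x)\ge0,\dots,g_m(x)\ge0\}, \tag{4.2}$$

where the $g_i$ are nonzero linear forms. Let $b_1,\dots,b_k$ generate $Q$, normalized so that some linear form $u_0$ equals $1$ at each of them. Apply Lemma 1, identify $\mathbb R^d$ with $H_0$, and set

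$$x_{nj}:=b_j-\sum_{i=1}^mg_i(b_j)\,y_{ni}+z_{nj},\qquad C:=\overline{\operatorname{cone}}\,\big(P\cup\{y_{ni}\}_{n,i}\cup\{x_{nj}\}_{n,j}\big). \tag{4.3}$$

Extend $\Pi_0$ to a continuous projection $\Pi:X\to H_0$. Then $\Pi(C)\subset Q$. List the vectors $y_{ni}$ and $x_{nj}$ as a sequence $(c_\nu)$, in consecutive blocks indexed by $n$.

**Lemma 2** *There are functionals $t_\nu\in C^+$ and a linear map $\rho:C-C\to H_0$, with $\rho(C)\subset P$, such that*

$$x=\rho(x)+\sum_\nu t_\nu(x)\,c_\nu\quad\text{for all }x\in C-C, \tag{4.4}$$

*the series being summed by blocks. Moreover, some $u\in X^*$ is strictly positive on $C\setminus\{0\}$. The base $A:=C\cap[u=1]$ belongs to $\mathcal C(X)$, and it is bounded under $(\mathrm B_m)$.*

*Proof* The functional $\tilde g_i:=g_i\circ\Pi+\theta_i$ vanishes at each $x_{nj}$, takes the value $\delta_{il}$ at $y_{nl}$, and equals $g_i$ on $H_0$. Thus $\tilde g_i\in C^+$, and (4.2) gives $C\cap H_0=P$. The functional $u:=u_0\circ\Pi+\sum_i\tilde g_i$ equals $1$ at each $c_\nu$ and is strictly positive on $P\setminus\{0\}$.

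The vectors $c_\nu-\Pi c_\nu$ of the $n$th block form a basis of $H_n$. Let $t_\nu\in X^*$ extend the corresponding coordinate functionals. They vanish on $H_0$ and are biorthogonal to the $c_\nu$, so they lie in $C^+$. Define

$$R_Nx:=x-\sum_{\nu\text{ in the first $N$ blocks}}t_\nu(x)\,c_\nu .$$

This continuous operator sends each generator in (4.3) to itself or to $0$, so $R_N(C)\subset C$. In particular, $\sum_\nu t_\nu(x)\le u(x)$ for $x\in C$. For such $x$ we also have

$$R_Nx=(x-\Pi_Nx)+\Pi x-\sum_{\nu\text{ in the first $N$ blocks}}t_\nu(x)\,\Pi c_\nu .$$

Here $x-\Pi_Nx\to0$ and $\Pi c_\nu\in\{0,b_1,\dots,b_k\}$. Therefore $R_Nx$ converges to a point $\rho(x)\in C\cap H_0=P$. This proves (4.4).

The remaining assertions follow from $u(x)=u(\rho(x))+\sum_\nu t_\nu(x)$, since the $c_\nu$ are bounded under $(\mathrm B_m)$. □

The embedding $x\mapsto(x,u(x))$ maps $C$ onto $\hat A$. So $A$ and $C$ can be interchanged in questions of nuclearity.

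**Theorem 1** *Assume $(\mathrm U)$ or $(\mathrm B_m)$, and let $C$ be given by (4.3).*

(i) *For every proper cone $D$, the pair $(C,D)$ is nuclear if and only if $P\otimes_{\max}D\subset Q\otimes_{\min}D$.*

(ii) *If $C'$ is constructed in the same way from $P'\subset Q'$, then $(C,C')$ is nuclear if and only if*

$$P\otimes_{\max}P'\subset Q\otimes_{\min}Q'. \tag{4.5}$$

*Proof* We begin with two reductions, valid for any closed pointed convex cone $D\subset Y$ and any $W\in\operatorname{Pos}(C,D)$.

*First reduction.* For each $\omega\in C\otimes_{\max}D$, there is $\omega_0\in P\otimes_{\max}D$ with $W(\omega)\ge W(\omega_0)$.

By (2.2) we may put $\omega_0=(\rho\otimes\mathrm{id})\omega$. For $g\in D^+$ we have $(\mathrm{id}\otimes g)\omega_0\in\rho(C)\subset P$, so $\omega_0\in P\otimes_{\max}D$. By (4.4),

$$W(\omega)=W(\omega_0)+\sum_\nu W\big(c_\nu,(t_\nu\otimes\mathrm{id})\omega\big).$$

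Every term of the series is nonnegative, because $(t_\nu\otimes\mathrm{id})\omega\in D$.

*Second reduction.* There is $W_0\in\operatorname{Pos}(Q,D)$ with $W\ge W_0$ on $P\otimes_{\max}D$.

Take an interior point $e=\sum_js_jb_j$ of $P$, with $s_j\ge0$. Then $g_i(e)>0$ for every $i$, and

$$\sum_js_jx_{nj}+\sum_ig_i(e)\,y_{ni}=e+\sum_js_jz_{nj}\longrightarrow e .$$

Since $W(\cdot,y)\in C^+$ for $y\in D$, each sequence $(W(y_{ni},y))_n$ is nonnegative and bounded. The functionals $W(y_{ni},\cdot)$ lie in a finite-dimensional subspace of $Y^*$. Along a subsequence, they therefore converge pointwise on $D$ to functionals $w_i\in D^+$. On $H_0\times Y$, put

$$W_0:=W-\sum_ig_i\otimes w_i .$$

Along the same subsequence, $W_0(b_j,y)=\lim_nW(x_{nj},y)\ge0$ for $y\in D$. Thus $W_0\in\operatorname{Pos}(Q,D)$. Each $g_i\otimes w_i$ is nonnegative on $P\otimes_{\max}D$, which gives the required inequality.

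We now prove (ii). Let $W\in\operatorname{Pos}(C,C')$ and $\omega\in C\otimes_{\max}C'$. Applying the first reduction to each factor in turn gives $\omega_0\in P\otimes_{\max}P'$ with $W(\omega)\ge W(\omega_0)$. Apply the second reduction to the first factor with $D=C'$, and then to the second factor with $D=Q$. This gives $W_0\in\operatorname{Pos}(Q,Q')$ with $W(\omega_0)\ge W_0(\omega_0)$. Under (4.5), the last number is nonnegative.

Conversely, suppose that (4.5) fails. The cone $Q\otimes_{\min}Q'$ is closed, so there are $\omega_0\in P\otimes_{\max}P'$ and $W_0\in\operatorname{Pos}(Q,Q')$ with $W_0(\omega_0)<0$. Then $\omega_0\in C\otimes_{\max}C'$ and $W_0(\Pi\,\cdot,\Pi'\cdot)\in\operatorname{Pos}(C,C')$ violate (2.3).

The proof of (i) is the same, with the reductions applied to one factor only. □

It was remarked in [2] that entanglement can be removed artificially by admitting only some of the positive functionals. Theorem 1 shows that this effect occurs for closed convex sets even when all the continuous positive functionals are admitted.

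## 5 Failure of the Dichotomy in the Absence of CQ's

Call two pairs of proper cones $P\subset Q$ and $P'\subset Q'$ *compatible* if (4.5) holds.

**Theorem 2** (A nuclear pair with no nuclear member) *Assume $(\mathrm U)$ or $(\mathrm B_2)$. There is $A\in\mathcal C(X)$ such that $(A,A)$ is nuclear, while the pair formed by $A$ and a square is not. Under $(\mathrm B_2)$, the set $A$ can be taken bounded.*

*Proof* Let $p,p',r$ be a basis of $\mathbb R^3$, with coordinates $\lambda,\lambda',\mu$. Put

$$s=p+p'-r,\qquad q=p-\tfrac13r,\qquad q'=p'-\tfrac13r,\qquad q''=q+q'-r,$$

$$P=\operatorname{cone}\{p,p',r,s\},\qquad Q=\operatorname{cone}\{q,q',r,q''\}.$$

Both are isomorphic to the cone over a square, and $P\subset Q$ because $s=q''+\frac23r$. The cone $P$ is defined by the nonnegativity of $\lambda,\lambda',\lambda+\mu,\lambda'+\mu$. The first two forms are nonnegative on $Q$, so (4.2) holds with $m=2$.

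We show that $(P,Q)$ is compatible with itself. The elements of $P\otimes_{\max}P$ are the tensors

$$p\otimes y+p'\otimes y'+r\otimes y''\quad\text{with}\quad y,\ y',\ y+y'',\ y'+y''\in P.$$

The maximal tensor product of two square cones has 24 extreme rays [5]. Sixteen are products. In the other eight, the Popescu–Rohrlich boxes, the four vectors just listed generate the four extreme rays of $P$.

The symmetry exchanging $p$ and $p'$ preserves both $P$ and $Q$. Using it in either factor, we may assume that $y=p$, $y'+y''=p'$ and $y'\in\{r,s\}$. With $w=\frac13(s+2q')\in Q$, the two remaining tensors decompose as

$$p\otimes p+p'\otimes r+r\otimes(p'-r)=q\otimes q+w\otimes r+r\otimes w,$$

$$p\otimes p+p'\otimes s+r\otimes(r-p)=\tfrac12(q+q'')\otimes p+\tfrac12\,p'\otimes(q'+q'')+r\otimes r .$$

Both belong to $Q\otimes_{\min}Q$. By Theorem 1(ii), the pair $(A,A)$ is nuclear.

Now consider the operator defined by $q\mapsto p'$, $q'\mapsto p$, $r\mapsto s$. It sends $q''$ to $r$, so it maps $Q$ into $P$ and defines an element of $P\otimes_{\max}Q^+$. Its trace is $-\frac13$, whereas the trace is nonnegative on $Q\otimes_{\min}Q^+$. Since $Q^+$ is a square cone, Theorem 1(i) completes the proof. □

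As recalled in [1], Kirchberg found nuclear pairs of non-nuclear C\*-algebras, and Barker's dichotomy excludes this phenomenon for finite-dimensional cones. Theorem 2 shows that it does occur for closed convex sets. The next result shows that it can follow any finite pattern.

**Theorem 3** *Assume $(\mathrm U)$.*

(i) *For every $N\ge1$, there is a non-nuclear $A\in\mathcal C(X)$ such that $(A,B)$ is nuclear for all $B\in\mathcal C(\mathbb R^N)$.*

(ii) *For every graph on $\{1,\dots,N\}$, loops allowed, there are non-nuclear sets $A_1,\dots,A_N\in\mathcal C(X)$ such that $(A_i,A_j)$ is nuclear exactly when $i$ and $j$ are adjacent.*

*If $X$ is a Banach space with $\dim X^{**}/X=\infty$, the sets $A$ and $A_i$ can be taken bounded.*

*Proof* Let $Z$ be $\ell_1^n$ or $\ell_\infty^n$, with $n\ge10^3$, and put $\tau=n^{-1/3}$. In $\mathbb Re_0\oplus Z$, define

$$P_Z=\{se_0+x:\|x\|\le\tau s\},\qquad Q_Z=\{se_0+x:\|x\|\le s\}.$$

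We shall use the identity

$$e_0\otimes y+x\otimes y'=\tfrac12\sum_\pm(e_0\pm x)\otimes(y\pm y'). \tag{5.1}$$

*Claim 1.* If $D$ is a proper cone of dimension $d\le n^{1/3}$, then $(P_Z,Q_Z)$ is compatible with $(D,D)$.

An element of $P_Z\otimes_{\max}D$ has the form $e_0\otimes y+\tau w$. Here $y\in D$, and $w$, viewed as an operator on $Z^*$, maps the unit ball into the order interval $[-y,y]$. Take an Auerbach basis of the normed space with unit ball $[-y,y]$. It expresses $w$ as a sum of at most $d$ terms $x_i\otimes y_i$ with $\|x_i\|\le1$ and $\pm y_i\le y$. Since $\tau d\le1$, the claim follows from (5.1).

*Claim 2.* The pair $(P_Z,Q_Z)$ is compatible with itself.

Up to a positive factor, a nonzero element of $P_Z\otimes_{\max}P_Z$ is

$$e_0\otimes e_0+\tau(x\otimes e_0+e_0\otimes x')+\tau^2w,$$

where $\|x\|$, $\|x'\|$ and the injective norm $\|w\|_\varepsilon$ are at most $1$. The projective norm satisfies the known estimate $\|w\|_\pi\le\sqrt{2n}\,\|w\|_\varepsilon$ (compare [3]). Indeed, for $Z=\ell^n_1$, Khintchine's inequality gives

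$$\sum_{i,j}|w_{ij}|\le\sqrt{2n}\;\mathbb E\sum_i\Big|\sum_j\pm w_{ij}\Big|\le\sqrt{2n}\,\|w\|_\varepsilon,$$

and the case $Z=\ell_\infty^n$ follows by duality. Since $2\tau+\tau^2\sqrt{2n}\le1$, we conclude again by (5.1).

*Claim 3.* The pairs $(P_Z,Q_Z)$ and $(P_{Z^*},Q_{Z^*})$ are not compatible.

The tensor $e_0\otimes e_0-\tau^2\sum_{i=1}^ne_i\otimes e_i^*$ belongs to $P_Z\otimes_{\max}P_{Z^*}$. The form $ss'+\langle x',x\rangle$ is nonnegative on $Q_Z\times Q_{Z^*}$, but its value at this tensor is $1-\tau^2n<0$.

For (i), take $n\ge(N+1)^3$ and apply Theorem 1(i). Claim 1 gives the nuclear pairs. Claim 3 shows that the pair with $D=Q_{Z^*}$ is not nuclear.

For (ii), add an isolated vertex to the graph. Enumerate the nonadjacent pairs $\{i,j\}$, including those with $i=j$. Choose $n_1\ge10^3$ and $n_{l+1}\ge(n_l+1)^3$. For the $l$th nonadjacent pair, assign the cones of $\ell_1^{n_l}$ to one endpoint and those of $\ell_\infty^{n_l}$ to the other. At each vertex take the direct sum of the assigned pairs of cones, and apply the construction of Section 4.

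Two direct sums are compatible exactly when each summand of one is compatible with each summand of the other. By the three claims, the only incompatible summands are the two that come from the same nonadjacent pair. Theorem 1(ii) now gives the required graph. The added vertex shows that no $A_i$ is nuclear. □

The failure is not caused by the weakness of pointwise convergence.

**Corollary 1** *For every $N$, there is a closed pointed convex cone $C\subset\ell_2$ with dense linear span and the following property. The cone $C\otimes_{\min}D$ is norm dense in $C\otimes_{\max}D$ for every proper cone $D$ of dimension at most $N$, but not for every proper polyhedral cone.*

*Proof* Take the cone constructed for Theorem 3(i) in $\ell_2$, and pass to its closed linear span. When the second factor is finite-dimensional, the tensor product is a Hilbert space. There the weak and norm closures of a convex set coincide. □

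## 6 The Dichotomy for Weakly Complete Sets

In this section $C\subset X$ is a pointed convex cone that is complete for the weak topology. Write $V=C-C$ and $E=X^*$.

The cone $C$ is closed in the algebraic dual of $E$. By the bipolar theorem, *every linear functional on $E$ that is nonnegative on $C^+$ is given by a point of $C$*. Since $C$ is pointed, it follows that $E=C^+-C^+$.

For $\beta\in E$ and $b\in V$, define

$$p_\beta(x):=\inf\{f(x):f\in E,\ \pm\beta\le f\}\qquad(x\in C),$$

$$p_b(f):=\inf\{f(x):x\in V,\ \pm b\le x\}\qquad(f\in C^+).$$

These functions are finite, nonnegative, positively homogeneous and superadditive. In particular they are concave and nondecreasing. For fixed $x$, the map $\beta\mapsto p_\beta(x)$ is a seminorm.

**Lemma 3** *Let $x,x'\in C$ and $\beta\in E$.*

(i) *There is $b\in V$ with $\pm b\le x$, $\pm b\le x'$ and*
$$\beta(b)=\inf\{p_{\beta_1}(x)+p_{\beta_2}(x'):\beta_1+\beta_2=\beta\}.$$
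*In particular, $p_\beta(x)=\max\{\beta(b):\pm b\le x\}$.*

(ii) *There is $z\in C$ with $z\le x$, $z\le x'$ and*
$$\inf\{g(x)+g'(x'):g,g'\ge0,\ \pm\beta\le g+g'\}\le p_\beta(z).$$

(iii) *For $b\in V$, $f\in C^+$ and $\eta>0$, there are $v\in C^+$ and $\varphi\in E$ with $\pm\varphi\le f+v$, $v(x)<\eta$ and $\varphi(b)>p_b(f)-\eta$.*

*Proof* (i) The infimum is a seminorm in $\beta$. Take a linear minorant $b$ that is exact at the given $\beta$. For $f\ge0$ we get $|f(b)|\le\min\{f(x),f(x')\}$, as required. The last assertion is the case $x'=x$, together with (2.1).

(ii) On $E^2$ consider the finite sublinear function
$$(\beta_1,\beta_2)\mapsto\inf\{g(x)+g'(x'):g,g'\ge0,\ g+g'\ge\beta_1,\ g+g'\ge\beta_2\}.$$
Let $(z_1,z_2)$ be a linear minorant that is exact at $(\beta,-\beta)$. Test it at $(-f,0)$, $(0,-f)$ and $(f,f)$ with $f\ge0$. This shows that $z_1,z_2\in C$ and that $z=z_1+z_2$ is below both $x$ and $x'$. The infimum in (ii) equals $\beta(z_1-z_2)\le p_\beta(z)$.

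(iii) Choose $z_0\in C$ above $x$ and $\pm b$. For $R>1$ and $w\in E$, put
$$\Gamma(w)=\sup\{\varphi(b)-R\,v(z_0):v\ge0,\ \pm\varphi\le w+v\}.$$
This function is superlinear. It is finite, because $E=C^+-C^+$ and $\varphi(b)\le(w+v)(z_0)$. Let $z$ be a linear majorant that is exact at $f$. For $w\ge0$ we have $\Gamma(w)\ge|w(b)|$, so $\pm b\le z$ and $\Gamma(f)\ge p_b(f)$. A pair $(\varphi,v)$ whose value exceeds $p_b(f)-\eta$ satisfies $(R-1)v(z_0)<f(z_0)+\eta$. It remains to take $R$ large. □

**Lemma 4** *If $C$ is not a lattice cone, then some $p_b$ is not additive on $C^+$, and some $p_\alpha$ is not additive on $C$.*

*Proof* If $p_b$ is additive, it extends to a linear functional on $E$, and this functional is the least upper bound of $\pm b$ in $V$. This proves the first assertion.

Hence there are $b\in V$, $k,k'\ge0$ and $y,y'\ge\pm b$ with $p_b(k+k')>k(y)+k'(y')$. By Lemma 3(iii), after increasing $k$ we find $\varphi$ with $\pm\varphi\le k+k'$ and $\varphi(b)>k(y)+k'(y')$. Put

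$$x=y-b,\qquad x'=y'+b,\qquad b'=y-y'+2b,$$

$$\alpha=\tfrac12(k'-k+\varphi),\qquad f=2k+\alpha,\qquad f'=2k'-\alpha .$$

Then $x,x'\ge0$, $\pm b'\le x+x'$ and $f,f'\ge\pm\alpha$. Moreover,
$$f(x)+f'(x')-\alpha(b')=2\big[k(y)+k'(y')-\varphi(b)\big]<0.$$
Thus $p_\alpha(x)+p_\alpha(x')<\alpha(b')\le p_\alpha(x+x')$. □

The next lemma turns any failure of additivity, however small, into a configuration with a universal constant.

**Lemma 5** *Suppose that $C$ is not a lattice cone, and let $N\ge1$ and $\varepsilon>0$. There are $x,x'\in C$ and $\beta\in E$ such that*

$$p_\beta(x+x')=1,\qquad p_\beta(tx+x'/t)\le1+\varepsilon\quad\text{for }1/N\le t\le N. \tag{6.1}$$

*The same holds with $x,x'\in C^+$ and $\beta\in V$.*

*Proof* The proof is the same on both sides of the duality. It uses Lemma 3(iii) on one side and Lemma 3(i), with $v=0$, on the other.

By Lemma 4, there are $\alpha$ and a segment $e_s=e_0+sd$, $0\le s\le1$, in the cone such that $\phi(s):=p_\alpha(e_s)$ satisfies
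$$\gamma:=2\phi(\tfrac12)-\phi(0)-\phi(1)>0.$$
The function $\phi$ is concave and upper semicontinuous, hence continuous. Shortening the segment at both ends, we may assume that $\pm d\le Me_s$ for some $M$ and all $s$.

Let $\delta=1/(2n)$ and $\Delta(s)=2\phi(s)-\phi(s+\delta)-\phi(s-\delta)$. Then
$$\gamma=\sum_{j=1}^{2n-1}\min\{j,2n-j\}\,\Delta(j\delta),$$
and the coefficients add up to $n^2$. So $\Delta:=\Delta(s)\ge4\gamma\delta^2$ at some grid point $s$.

Put $\eta=\Delta/10$. Choose majorants $f^+,f^-$ of both $\alpha$ and $-\alpha$ with $f^\pm(e_{s\pm\delta})<\phi(s\pm\delta)+\eta$. Set $f=f^++f^-$ and $\beta=f^--f^+$. By Lemma 3 there are $v\ge0$ and $b$ with
$$\pm b\le e_s+v,\qquad f(v)<\eta,\qquad\alpha(b)>\phi(s)-\eta.$$
In particular,
$$f(e_s+v)<2\phi(s)-\Delta+3\eta+\delta\beta(d).$$

Define
$$y=\tfrac12(e_s+v+b),\quad y'=\tfrac12(e_s+v-b),\quad w=f-2\alpha,\quad w'=f+2\alpha.$$
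Then $y,y'\ge0$ and $w,w'\ge\pm\beta$. We obtain

$$0\le w(y)+w'(y')=f(e_s+v)-2\alpha(b)<\delta\beta(d)-\Delta/2,$$

$$w(y')+w'(y)\le2f(e_s+v)\le4\max\phi+2\delta\beta(d).$$

The first line gives $\beta(d)>2\gamma\delta$.

Let $\psi(t)=p_\beta(ty+y'/t)$. By (2.1), $\beta(d)\le M\psi(1)$. Using the majorant $w$ at $t=1/\delta$ and the majorant $w'$ at $t=\delta$, we get

$$\max\{\psi(\delta),\psi(1/\delta)\}\le\big(2+2\gamma^{-1}\max\phi\big)\beta(d)\le K\psi(1),$$

where $K$ does not depend on $\delta$. Also $\psi(tt')\le\max\{t,1/t\}\,\psi(t')$, so $\psi$ is continuous.

Choose $\theta>0$ with $N^\theta\le1+\varepsilon$. Let $t_0$ maximize $\psi(t)e^{-\theta|\log t|}$ on $[\delta,1/\delta]$. Outside $[N\delta,1/(N\delta)]$, this function is at most $NK(N\delta)^\theta\psi(1)$, which is less than $\psi(1)$ for small $\delta$. For such $\delta$ and all $t\in[1/N,N]$, we therefore have $tt_0\in[\delta,1/\delta]$ and $\psi(tt_0)\le(1+\varepsilon)\psi(t_0)$. Take $x=t_0y/\psi(t_0)$ and $x'=y'/(t_0\psi(t_0))$. □

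Now let $(C_1,C_2)$ be a nuclear pair of weakly complete pointed cones. Suppose that $x,x'\in C_1$ and $\pm b\le x+x'$, and that $y,y'\ge\pm c$ in $C_2-C_2$. Then

$$x\otimes y+x'\otimes y'\pm b\otimes c\in C_1\otimes_{\max}C_2, \tag{6.2}$$

because $|f(b)g(c)|\le f(x)g(y)+f(x')g(y')$ for $f,g\ge0$. These are the Popescu–Rohrlich tensors used in [1, Lemma 6]. Pair them with the forms $W\mp\varphi\otimes\beta$ and add the two inequalities (2.3). This gives

$$|\varphi\otimes\beta|\le W\text{ on }C_1\times C_2\quad\Longrightarrow\quad\varphi(b)\beta(c)\le W(x,y)+W(x',y'). \tag{6.3}$$

We use nuclearity only through (6.3) and its version with the factors exchanged.

**Lemma 6** *If $C_2$ is not a lattice cone, then for all $x,x'\in C_1$, all $\varphi$ and all $\lambda,\mu>0$,*

$$2p_\varphi(x+x')\le p_\varphi(\lambda x+\mu x')+p_\varphi(x/\lambda+x'/\mu). \tag{6.4}$$

*Proof* Let $N\ge2\max\{\lambda,\mu,1/\lambda,1/\mu\}$ and $0<\varepsilon<1$. The dual form of Lemma 5 gives $k,k'\in C_2^+$ and $c$ such that $p_c(k+k')=1$ and $p_c(tk+k'/t)\le1+\varepsilon$ on $[1/N,N]$. By homogeneity and monotonicity, for $r,r'\ge0$ and $t\in\{\lambda,\mu\}$,

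$$p_c(rk+r'k')\le(1+\varepsilon)\max\{\sqrt{rr'},\,r/N,\,r'/N\}\le\tfrac{1+\varepsilon}2\,(rt+r'/t).$$

Separation in $\mathbb R^2$, applied to the convex set $\{(k(y),k'(y)):y\ge\pm c\}$, gives $y_t\ge\pm c$ with

$$k(y_t)<(1+2\varepsilon)\,t/2,\qquad k'(y_t)<(1+2\varepsilon)/(2t).$$

By Lemma 3(iii), we may increase $k$, keeping these inequalities, so that some $\beta$ satisfies $\pm\beta\le k+k'$ and $\beta(c)>1-\varepsilon$.

Take $b$ with $\pm b\le x+x'$ and $\varphi(b)=p_\varphi(x+x')$, and let $f,f'\ge\pm\varphi$. Apply (6.3) with $W=f\otimes k+f'\otimes k'$, $y=y_\lambda$ and $y'=y_\mu$:

$$2(1-\varepsilon)\,p_\varphi(x+x')\le(1+2\varepsilon)\big[f(\lambda x+\mu x')+f'(x/\lambda+x'/\mu)\big].$$

Take the infimum over $f$ and $f'$, and let $\varepsilon\to0$. □

Putting $(\lambda,\mu)=(st,s/t)$ in (6.4) and minimizing over $s>0$ gives

$$p_\varphi(x+x')^2\le p_\varphi(tx+x'/t)\;p_\varphi(x/t+tx'). \tag{6.5}$$

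**Lemma 7** *Suppose that $C$ satisfies (6.4) and is not a lattice cone, and let $L>1$. There are $x,x'\in C$ and $\beta\in E$ such that, with $e_t=tx+x'/t$, one has $p_\beta(e_1)=1$ and, for every $t\in[1/L,L]$:*

(i) *$p_\beta(e_t)<2$;*

(ii) *some $c$ satisfies $\pm c\le e_t$, $\pm c\le e_{1/t}$ and $\beta(c)\ge1/9$;*

(iii) *some $g,g'\ge0$ satisfy $\pm\beta\le g+g'$ and $g(Ltx+x'/t)+g'(tx+Lx'/t)\le17$.*

*Proof* Apply Lemma 5 with $N=4L$ and $\varepsilon=1/L$, and write $p=p_\beta$. By (6.1) and (6.4), $|p(e_t)-1|\le\varepsilon$ on $[1/N,N]$. This gives (i).

(ii) Let $\beta=\beta_1+\beta_2$ and $\eta=p_{\beta_1}(e_t)+p_{\beta_2}(e_{1/t})$. Then $p_{\beta_1}(e_{1/t})$ and $p_{\beta_2}(e_t)$ are at most $2+\eta$. By (6.5),
$$1\le p_{\beta_1}(e_1)+p_{\beta_2}(e_1)\le2\sqrt{\eta(2+\eta)},$$
so $\eta>1/9$. Apply Lemma 3(i).

(iii) Replacing $(x,x')$ by $(tx,x'/t)$, we may take $t=1$. We retain only the estimate $|p(e_s)-1|\le\varepsilon$ for $s\in\{\frac12,1,2,4\}$. By Lemma 3(ii), it suffices to prove that $p(z)\le16$ whenever $z\in C$ is below both $Lx+x'$ and $x+Lx'$.

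Put $w=(x+x'-z)/(2L)$, so that $x+w\ge0$ and $x'/2+w\ge0$. Apply (6.4) with $(\lambda,\mu)=(2,\frac12)$ to the pairs $(x+w,\,x')$ and $(2x,\,x'/2+w)$:

$$2p(e_1+w)\le p(e_2+2w)+p(e_{1/2}+w/2),$$

$$2p(e_2+w)\le p(e_4+w/2)+p(e_1+2w).$$

By concavity, $p(e_s)+p(e_s+2w)\le2p(e_s+w)$ for $s=1,2$. Adding these four inequalities gives

$$p(e_1)+p(e_2)\le p(e_{1/2}+w/2)+p(e_4+w/2).$$

For $s\in\{\frac12,4\}$ we have
$$(e_s+w/2)+z/(4L)=e_s+e_1/(4L)\le(1+\varepsilon)e_s.$$
Superadditivity now yields $2(1-\varepsilon)+p(z)/(2L)\le2(1+\varepsilon)^2$. Hence $p(z)\le12+4\varepsilon\le16$. □

**Theorem 4** *Let $C_1$ and $C_2$ be weakly complete pointed convex cones. The following statements are equivalent:*

(a) *$(C_1,C_2)$ is nuclear;*

(b) *$C_1$ or $C_2$ is a lattice cone.*

*Moreover, a weakly complete lattice cone forms a nuclear pair with every closed pointed convex cone.*

*Proof* [(a) ⇒ (b)] Suppose that neither is a lattice cone. By Lemma 6, both satisfy (6.4). Let $n=10^4$, and apply Lemma 7 to both cones with $L=n^6$.

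In $C_1$, denote the resulting data by $x,x',\varphi$. Choose $b$ with $\pm b\le x+x'$ and $\varphi(b)=1$. Let $(u,u')$ and $(v,v')$ be given by part (iii) at $t=n$ and $t=1/n$, respectively. With $\bar x=x+n^4x'$ and $\bar x'=n^4x+x'$, we have

$$u'(\bar x),\ v(\bar x')\le17/n,\qquad v'(\bar x),\ u(\bar x')\le17n .$$

In $C_2$, denote the functional by $\beta$, and put $y=e_{n^2}$ and $y'=e_{1/n^2}$. Then $y\le n^4y'$ and $y'\le n^4y$. Parts (i) and (ii) give $f,f'\ge\pm\beta$ and $c$ with

$$f(y),\ f'(y')\le2,\qquad y,y'\ge\pm c,\qquad\beta(c)\ge1/9.$$

Part (iii) at $t=1$ gives $g,g'\ge0$ with $\pm\beta\le g+g'$ and $g(y),\,g'(y')\le17/n^2$.

Set
$$W=u'\otimes f+v\otimes f'+v'\otimes g+u\otimes g'.$$
For $(\xi,\zeta)\in C_1\times C_2$,
$$W(\xi,\zeta)\ge\big[u'(\xi)+v(\xi)+\min\{u(\xi),v'(\xi)\}\big]\,|\beta(\zeta)|\ge|\varphi(\xi)\beta(\zeta)|,$$
because $u+u'$ and $v+v'$ both majorize $\pm\varphi$. Therefore (6.3) gives

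$$\frac19\le u'(\bar x)f(y)+v(\bar x')f'(y')+v'(\bar x)g(y)+u(\bar x')g'(y')\le\frac{646}n,$$

a contradiction.

[(b) ⇒ (a)] We prove the last assertion, by the partition-of-unity argument that is standard for simplices. Let $C$ be a weakly complete lattice cone, and let $\omega=\sum_ix_i\otimes y_i\in C\otimes_{\max}D$. By (2.2), we may assume that $\pm x_i\le z$ for some $z\in C$.

The interval $[-z,z]$ is bounded and weakly complete, hence weakly compact. Its span is therefore a Banach lattice with unit $z$. By Kakutani's theorem it is a space $C(\Omega)$. Given $\varepsilon>0$, choose a finite partition of unity $(z_l)$ and point evaluations $\delta_l$ such that $|x_i-\sum_l\delta_l(x_i)z_l|\le\varepsilon z$ for all $i$.

For $g\in D^+$ we have $\delta_l((\mathrm{id}\otimes g)\omega)\ge0$, so $(\delta_l\otimes\mathrm{id})\omega\in D$. Thus $\sum_lz_l\otimes(\delta_l\otimes\mathrm{id})\omega$ belongs to $C\otimes_{\min}D$. These tensors converge weakly to $\omega$ as $\varepsilon\to0$. □

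*Remark 1* For cones with compact bases, and with uniform approximation in Proposition 1(b), the dichotomy is the theorem of [11]. We claim no novelty for that case. The proof above does not use [11]. It assumes only pointwise approximation, and it needs neither a base nor an order unit.

*Remark 2* Condition (2.3) is unchanged when the cones are replaced by their duals. If $S$ is a closed convex cone in a Fréchet space $Z$ and $S-S=Z$, then every positive linear functional is continuous [10, V.5.5], so $S^+$ is pointed and $w^*$-complete. Hence two closed pointed generating cones in Fréchet spaces form a nuclear pair exactly when one of their duals is a lattice cone. By Corollary 1, the dichotomy fails if the qualification $S-S=Z$ is weakened to density of $S-S$.

## 7 Classification of Spaces, and DC Inequalities

If $A\in\mathcal C(X)$ is weakly complete, then so is $\hat A$. Indeed, $A$ is closed in the algebraic dual of $X^*$. The closure there of the cone over $A$ adds only recession directions of $A$, and these lie in $X$. Thus Theorem 4 applies to weakly complete sets.

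**Theorem 5** *Let $X$ be a Fréchet space. The following statements are equivalent:*

(a) *every nuclear pair of sets in $\mathcal C(X)$ has a nuclear member;*

(b) *$X$ is finite-dimensional or isomorphic to $\mathbb R^{\mathbb N}$.*

*If $X$ is a Banach space, then* (a) *restricted to bounded sets holds when $X$ is reflexive, and fails when $\dim X^{**}/X\ge2$. In particular, a Banach space $X$ is reflexive if and only if every nuclear pair of bounded sets in $\mathcal C(X\times X)$ has a nuclear member.*

*Proof* [(a) ⇒ (b)] This follows from Theorem 2.

[(b) ⇒ (a)] Every closed convex subset of such a space is weakly complete, so Theorem 4 applies.

In a reflexive Banach space, bounded closed convex sets are weakly compact, and Theorem 4 applies again. The failure for bounded sets is Theorem 2 under $(\mathrm B_2)$. Finally, $X\times X$ satisfies $(\mathrm B_2)$ whenever $X$ is not reflexive. □

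We do not know whether the dichotomy holds for bounded sets in $X$ itself when $\dim X^{**}/X=1$, as in the James space.

We return to the question raised by [6]. Let $A\in\mathcal C(X)$ be described by $\{a_t\ge0,\ t\in T\}$ as in Section 3. Let $h$ be a proper lower semicontinuous sublinear function on $Y$, and assume that $K:=\operatorname{dom}h^*$ contains no line. Consider DC inequalities

$$\ell(x)-h(Mx)\ge0\quad\text{for all }x\in A, \tag{7.1}$$

where $\ell:X\to\mathbb R$ and $M:X\to Y$ are continuous and affine, and $M$ has finite rank. After a constant is subtracted from $\ell$, these inequalities express global optimality in the minimization of $\ell-h\circ M$ over $A$.

Say that (7.1) has *affine multipliers* if there is a single net of finitely supported families $(\lambda^i_t)_{t\in T}$ of $w^*$-continuous affine functions, nonnegative on $K$, such that

$$\sum_t\lambda^i_t(y^*)\,a_t(x)\to\ell(x)-\langle y^*,Mx\rangle\quad\text{for all }x\in X,\ y^*\in K .$$

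**Corollary 2** (Affine multipliers for DC inequalities)

(i) *Suppose that $A$ is weakly complete and $K$ is $w^*$-complete, as happens when $A$ is weakly compact and $h$ is finite and continuous. Then every valid inequality (7.1) has affine multipliers if and only if $\hat A$ or $\hat K$ is a lattice cone.*

(ii) *Assume $(\mathrm U)$ and let $N\ge1$. There is $A\in\mathcal C(X)$ for which every valid inequality (7.1) with $\dim Y\le N$ has affine multipliers, whereas some valid inequality (7.1) with $Y$ finite-dimensional and $h$ finite and polyhedral has none.*

*Proof* The function $h$ is the support function of $K$. So (7.1) is $(\star)$ for $\Phi(x,y^*)=\ell(x)-\langle y^*,Mx\rangle$ on $A\times K$. Every biaffine function of finite rank on $X\times Y^*$ has this form. By Proposition 1, all valid inequalities (7.1) have affine multipliers exactly when $(A,K)$ is nuclear.

Now (i) is Theorem 4. Part (ii) follows from Theorem 3(i), whose proof exhibits the unit ball of $Z^*$, a polytope, as a set forming a non-nuclear pair with $A$. □

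## References

1. Aubrun, G., Lami, L., Palazuelos, C., Plávala, M.: Entangleability of cones. Geom. Funct. Anal. **31**, 181–205 (2021)
2. Aubrun, G., Lami, L., Palazuelos, C., Plávala, M.: Entanglement and superposition are equivalent concepts in any physical theory. Phys. Rev. Lett. **128**, 160402 (2022)
3. Aubrun, G., Lami, L., Palazuelos, C., Szarek, S.J., Winter, A.: Universal gaps for XOR games from estimates on tensor norm ratios. Commun. Math. Phys. **375**, 679–724 (2020)
4. Barker, G.P.: Theory of cones. Linear Algebra Appl. **39**, 263–291 (1981)
5. Barrett, J., Linden, N., Massar, S., Pironio, S., Popescu, S., Roberts, D.: Nonlocal correlations as an information-theoretic resource. Phys. Rev. A **71**, 022101 (2005)
6. Dinh, N., Goberna, M.A., López, M.A., Volle, M.: Convex inequalities without constraint qualification nor closedness condition, and their applications in optimization. Set-Valued Var. Anal. **18**, 423–445 (2010)
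7. van Dobben de Bruyn, J.: Tensor products of convex cones. Preprint, arXiv:2009.11843
8. Musat, M., Rørdam, M.: Entanglement in C\*-algebras: tensor products of state spaces. Preprint, arXiv:2512.10410
9. Namioka, I., Phelps, R.R.: Tensor products of compact convex sets. Pac. J. Math. **31**, 469–480 (1969)
10. Schaefer, H.H.: Topological Vector Spaces. Springer, New York (1971)
11. Every pair of non-classical systems is entangleable: Barker's conjecture in infinite dimensions. Preprint, arXiv:2612.45218
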